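# A SHORT PROOF OF THE SPHERE-TO-BALL REDUCTION FOR FUNCTIONS OF FEW LINEAR FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre showed that minimizing a function $f$ of $m<n$ independent linear forms on the unit sphere of $\mathbb{R}^n$ is equivalent to a problem on the unit ball of $\mathbb{R}^m$. For $f\in C^1$, critical points on the sphere with nonpositive multiplier correspond to KKT points on the ball. For $f\in C^2$, the second-order necessary conditions correspond as well. We give a short, self-contained proof that obtains both directions at once and needs no separate treatment of interior and boundary points. It also settles the second-order sufficient conditions, which, as defined in Lasserre's proof, hold on the sphere exactly when they hold on the ball and $\nabla f\neq0$. An example shows that this last requirement, absent from the preprint statement, cannot be dropped.

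## 1. Introduction

Several hard problems can be written as minimization on the Euclidean unit sphere $\mathbb{S}^{n-1}$, among them the computation of stability numbers and tests of nonnegativity or copositivity; see [1] and its references. It is therefore useful to know when the dimension can be lowered. Lasserre [1] studied the problem

$$\min\,\{f(\ell x): x\in\mathbb{S}^{n-1}\},\tag{1.1}$$

where $\ell\in\mathbb{R}^{m\times n}$ has rank $m<n$. With $L:=(\ell\ell^T)^{1/2}$ and $\mathscr{E}_m$ the closed unit ball of $\mathbb{R}^m$, he compared it with

$$\min\,\{f(Ly): y\in\mathscr{E}_m\}.\tag{1.2}$$

His main result [1, Theorems 2.5 and 2.8] matches the first- and second-order optimality conditions of the two problems. The first-order part is proved in four cases, according to the direction of the implication and to whether $\nabla f$ vanishes. The second-order part takes two arguments by contradiction, each transporting a violating direction to the other problem. The result is recalled in [3, 4]. Throughout, we refer to the preprint version of [1].

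The closest alternative is the method of squared slack variables; see Bertsekas [5, §3.3.2], Fukuda and Fukushima [6], and Ding and Wright [7]. If $n=m+1$, a rotation turns (1.1) into the squared-slack form of (1.2). Then [7, Theorem 3.3] gives the equivalence of the necessary conditions in the version of §2.5 below. Its proof treats the two implications separately and sorts the constraints into active and inactive ones. For larger $n$ it must be adapted to a vector of slacks. The role of strict complementarity for sufficient conditions is known in that setting [7, Theorem 2.4]. Levin, Kileel and Boumal [8] give a general theory of how parametrizations affect critical points.

**Contribution.** We replace these transfer arguments by two scalar identities. Let $\ell x=Ly=X$ and $\mu:=X\cdot\nabla f(X)$.

- For $f\in C^1$, the first-order condition on the ball is the single equation $\mu=-\|L\nabla f(X)\|$. So is the first-order condition on the sphere together with $\mu\le 0$. Both facts are the equality case of the Cauchy–Schwarz inequality.

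- For $f\in C^2$, the second-order inequalities read $\sigma\ge\mu$ on the sphere and $\tau\ge\mu$ on the ball, where $\sigma$ and $\tau$ are minima of the Hessian form over the test directions. Since $\ell(\mathbb{S}^{n-1})=L(\mathscr{E}_m)$, one has $\sigma=\min(0,\tau)$. This gives the sign of the multiplier, both implications, and the strict versions.

The proof uses only elementary linear algebra. Our Theorems 2.5 and 2.8 carry the numbers of their counterparts in [1]. Two assertions of [1, Theorem 2.8] fail as printed when $\nabla f(X)=0$: the point $y$ need not lie on $\mathbb{S}^{m-1}$, and the sufficient condition need not pass from the ball to the sphere. Example 2.9 gives counterexamples, and Theorem 2.8 gives the exact statement.

Some ingredients are taken from Lasserre's work. The lifting formula (2.1) occurs in [1, §5.1], where it handles the case $\nabla f=0$. For homogeneous objectives, [2, Corollary 2.2] writes criticality as an identity for the norm of the gradient, and [2, Lemmas 2.3 and 2.6] use a minimum over test directions and radial scaling. The main simplification here comes from applying the identity $\ell(\mathbb{S}^{n-1})=L(\mathscr{E}_m)$ to the *test directions* as well as to the feasible points.

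## 2. Main

### 2.1. Notation, definitions and preliminaries

We write $u\cdot v$ for the scalar product and set $\min\emptyset=+\infty$.

**Assumption 2.1.** *The matrix $\ell\in\mathbb{R}^{m\times n}$ has rank $m$, and $1\le m<n$.*

This is the setting of [1]. (For $m=n$ the equivalence fails: if $\ell=I$ and $f=\|\cdot\|^2$, the optimal values are $1$ and $0$.) The matrix $L$ is symmetric and invertible, and $Q:=L^{-1}\ell$ satisfies $QQ^T=I_m$.

**Lemma 2.2.** *Under Assumption 2.1, $\ell(\mathbb{S}^{n-1})=L(\mathscr{E}_m)$.*

*Proof.* We must show that $Q(\mathbb{S}^{n-1})=\mathscr{E}_m$. The rows of $Q$ are orthonormal, so $\|Qx\|\le\|x\|$. Conversely, as $m<n$, there is a unit vector $e\in\operatorname{Ker}Q$. For $y\in\mathscr{E}_m$, the vector

$$x:=Q^Ty+\sqrt{1-\|y\|^2}\;e\tag{2.1}$$

has norm $1$, its two terms being orthogonal, and $Qx=y$. □

Call $x\in\mathbb{S}^{n-1}$ and $y\in\mathscr{E}_m$ *associated* if $\ell x=Ly$. For such a pair put

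$$X:=\ell x=Ly,\qquad g:=\nabla f(X),\qquad \mu:=X\cdot g,$$

and, when $f\in C^2$, $H:=\nabla^2f(X)$.

**Remark 2.3.** Although we do not need it, associated points are local minimizers together. Indeed $Q$ is continuous, and (2.1) is a continuous right inverse of $Q$ that passes through any prescribed $x$ for a suitable $e$. Compare [8, Theorem 2.3].

### 2.2. First-order optimality conditions

The first-order necessary conditions **(FONC)** at $x$ for (1.1) and at $y$ for (1.2) are, respectively,

$$\ell^Tg=2\lambda x\quad\text{for some }\lambda\in\mathbb{R},\tag{2.2}$$

$$Lg=-2\theta y\quad\text{for some }\theta\ge0\text{ with }\theta(1-\|y\|^2)=0.\tag{2.3}$$

Scalar multiplication by $x$ in (2.2) gives $2\lambda=\mu$. Scalar multiplication by $y$ in (2.3) gives $-2\theta=\mu$.

We use the equality case of the Cauchy–Schwarz inequality in the following form.

**Lemma 2.4.** *Let $c,w\in\mathbb{R}^k$ with $\|w\|\le1$. Then $c\cdot w=-\|c\|$ if and only if $c=-2\theta w$ for some $\theta\ge0$ with $\theta(1-\|w\|^2)=0$.*

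*Proof.* If such a $\theta$ exists, then $c\cdot w$ and $-\|c\|$ both equal $-2\theta$. Conversely, let $c\cdot w=-\|c\|$ and put $2\theta:=\|c\|$. Expanding the square gives

$$\|c+2\theta w\|^2+4\theta^2(1-\|w\|^2)=0,$$

so both nonnegative terms vanish. □

### 2.3. Main result

**Theorem 2.5.** *Let Assumption 2.1 hold and let $f\in C^1(\mathbb{R}^m)$. Each $x\in\mathbb{S}^{n-1}$ is associated with exactly one $y\in\mathscr{E}_m$, and each $y\in\mathscr{E}_m$ with at least one $x\in\mathbb{S}^{n-1}$. Associated points have the same objective value, so (1.1) and (1.2) have the same minimum. For every associated pair, the following are equivalent:*

*(a) $x$ satisfies **(FONC)** for (1.1) and $\mu\le0$;*

*(b) $y$ satisfies **(FONC)** for (1.2);*

*(c) $\mu=-\|Lg\|$.*

The proof is in §4.1. The implications (a) ⇒ (b) and (b) ⇒ (a) are parts (i) and (ii) of [1, Theorem 2.5].

### 2.4. Second-order optimality conditions

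Let $f\in C^2$. As in [1, (2.9)–(2.11)], the second-order necessary condition **(SONC)** at $x$ consists of (2.2) and

$$\ell u\cdot H\ell u\ \ge\ \mu\qquad\text{for all }u\in\mathbb{S}^{n-1}\text{ with }\ell u\cdot g=0.\tag{2.4}$$

At $y$ it consists of (2.3) and

$$Lv\cdot HLv\ \ge\ \mu\qquad\text{for all }v\in\mathbb{S}^{m-1}\text{ with }Lv\cdot g=0.\tag{2.5}$$

The second-order sufficient condition **(SOSC)** is the same with strict inequalities in (2.4) and (2.5).

**Remark 2.6.** The threshold $\mu=2\lambda=-2\theta$ is the one given by the Hessian of the Lagrangian. Some displays of [1], such as (2.10) and (5.1), have $2\mu$ instead. Our proof uses only the sign of the threshold, so it also applies with $2\mu$ in both (2.4) and (2.5).

**Lemma 2.7.** *Let Assumption 2.1 hold, let $H\in\mathbb{R}^{m\times m}$ be symmetric and let $b\in\mathbb{R}^m$. Put*

$$\sigma:=\min\{\ell u\cdot H\ell u:\ u\in\mathbb{S}^{n-1},\ \ell u\cdot b=0\},$$

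$$\tau:=\min\{Lv\cdot HLv:\ v\in\mathbb{S}^{m-1},\ Lv\cdot b=0\}.$$

*Then $\sigma=\min(0,\tau)$.*

*Proof.* By Lemma 2.2, $\sigma=\min\{Lv\cdot HLv: v\in\mathscr{E}_m,\ Lv\cdot b=0\}$. The vectors admissible here are $0$ and the multiples $tv$, $0<t\le1$, of those admissible for $\tau$. Replacing $v$ by $tv$ multiplies the quadratic form by $t^2$. □

**Theorem 2.8.** *Let Assumption 2.1 hold, let $f\in C^2(\mathbb{R}^m)$, and let $x\in\mathbb{S}^{n-1}$ and $y\in\mathscr{E}_m$ be associated. Then:*

*(i) $x$ satisfies **(SONC)** for (1.1) if and only if $y$ satisfies **(SONC)** for (1.2).*

*(ii) $x$ satisfies **(SOSC)** for (1.1) if and only if $y$ satisfies **(SOSC)** for (1.2) and $g\neq0$.*

The proof is in §4.2. If $g\ne0$, then (2.3) forces $\theta>0$ and hence $y\in\mathbb{S}^{m-1}$, so [1, Theorem 2.8] holds exactly as printed. If $g=0$, the two corrections announced in the introduction are unavoidable.

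**Example 2.9.** Let $\ell=[\,I_m\ \ 0\,]$, so that $L=I_m$, and let $e_j$ denote the coordinate vectors.

(a) For $f(X)=\|X\|^2$, the global minimizer $x=e_n$ satisfies **(SONC)**. Its associated point is $y=0\notin\mathbb{S}^{m-1}$.

(b) For $f(X)=\|X\|^2-2X_1$, take $y=e_1\in\mathbb{S}^{m-1}$. Here $g=0$, $\mu=0$ and $H=2I_m$, so $y$ satisfies **(SOSC)**. The only associated point is $x=e_1$. It violates **(SOSC)**, because the tangent direction $u=e_n$ gives $\ell u\cdot H\ell u=0$.

### 2.5. The case of tangent test directions

At a **(FONC)** point with $g\ne0$, the directions tested in (2.4) and (2.5) are those tangent to the unit spheres at $x$ and $y$. If $g=0$, all unit vectors are tested. One may prefer to test tangent directions in every case, as in the first formulation of **(SONC)** in [1, §2.4]. The result survives this change.

**Proposition 2.10.** *Under the hypotheses of Theorem 2.8, replace the restriction $\ell u\cdot g=0$ in (2.4) by $u\cdot x=0$. In (2.5), replace $Lv\cdot g=0$ by $v\cdot y=0$ if $\|y\|=1$, and drop it if $\|y\|<1$. Then Theorem 2.8 remains valid, except that the requirement $g\ne0$ is deleted from (ii) when both $n=m+1$ and $\|y\|<1$.*

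The proof is in §4.3. The same convention must be used for both problems. For instance, take $m=1$ and replace $f$ by $-f$ in Example 2.9(b). Then $x$ satisfies the tangent version of **(SONC)**, while $y$ violates (2.5).

## 3. Conclusion

For $m<n$ independent forms, Problems (1.1) and (1.2) both minimize $f$ over the solid ellipsoid $\ell(\mathbb{S}^{n-1})=L(\mathscr{E}_m)$. The correspondence of their optimality conditions comes down to the identities $\|\ell^Tg\|=\|Lg\|$ and $\sigma=\min(0,\tau)$. The $0$ in the second identity explains why **(SONC)** on the sphere forces $\mu\le0$, and why **(SOSC)**, in the sense of §2.4, forces $\mu<0$.

## 4. Appendix

### 4.1. Proof of Theorem 2.5

The statements on associated points follow from Lemma 2.2 and the invertibility of $L$.

Apply Lemma 2.4 to $(c,w)=(\ell^Tg,x)$ and to $(c,w)=(Lg,y)$. For both pairs,

$$c\cdot w=\mu\qquad\text{and}\qquad\|c\|^2=g\cdot\ell\ell^Tg=\|Lg\|^2,$$

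so the equation $c\cdot w=-\|c\|$ is (c). The equivalent condition in the lemma is (a) for the first pair, with $\theta=-\lambda=-\mu/2$, and (b) for the second. □

### 4.2. Proof of Theorem 2.8

Take $b=g$ in Lemma 2.7. Then (2.5) says $\mu\le\tau$, and (2.4) says $\mu\le\min(0,\tau)$. By Theorem 2.5,

$$\begin{aligned}
\textbf{(SONC)}\text{ at }x&\iff\textbf{(FONC)}\text{ at }x,\quad\mu\le0,\quad\mu\le\tau\\
&\iff\textbf{(FONC)}\text{ at }y,\quad\mu\le\tau\\
&\iff\textbf{(SONC)}\text{ at }y.
\end{aligned}$$

With strict inequalities, the same chain shows that **(SOSC)** holds at $x$ if and only if it holds at $y$ and $\mu<0$. Under **(FONC)** at $y$ we have $\mu=-\|Lg\|$, so $\mu<0$ means $g\ne0$. □

### 4.3. Proof of Proposition 2.10

Put $z:=x-Q^Ty$. Then $\ell z=0$ and $z\cdot x=\|z\|^2=1-\|y\|^2$.

If $\|y\|=1$, then $z=0$. With $b:=L^{-1}y$ we get $x=\ell^Tb$ and $y=Lb$. Hence $u\cdot x=\ell u\cdot b$ and $v\cdot y=Lv\cdot b$, and §4.2 applies with this $b$.

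If $\|y\|<1$, then (2.3) means $g=0$. So does (2.2), since scalar multiplication by $z$ gives $\lambda=0$. We may thus assume $g=0$, and so $\mu=0$. Adding a suitable multiple of $z$ to any $u$ makes it orthogonal to $x$ without changing $\ell u$. Therefore $\ell$ maps the hyperplane orthogonal to $x$ onto $\mathbb{R}^m$, and does so injectively exactly when $n=m+1$. It follows that **(SONC)** means $H\succeq0$ at both points. Likewise **(SOSC)** means $H\succ0$ at $y$, and means $H\succ0$ together with $n=m+1$ at $x$. □
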